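\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\D}{\mathcal D}
\newcommand{\Rad}{\mathcal R_m}
\newcommand{\FF}{\mathcal F^{\rm F}}
\newcommand{\Fop}{\mathcal F^{\rm op}}
\newcommand{\FL}{\mathcal F^{\rm Lip}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\tr}{tr}

\title{Worst-case label reuse in stacked graph convolutional networks\\
and the mixing time of the labeled nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stacked graph convolutional network (GCN) is trained on features that base classifiers have computed from the same labels. Generalization bounds that treat these features as fixed do not apply to it. We study the largest generalization gap over all bounded label-dependent features, for networks of any width with mean aggregation and $m$ independently drawn labeled nodes. The gap is governed by the time $\tau$ that a random walk needs to forget which nodes were labeled. For bias-free ReLU networks with weights of Frobenius norm at most one, the depth that forces a gap of order $\varepsilon$ is $\tau+O(\log(1/\varepsilon))$ on every graph. For arbitrary $1$-Lipschitz layers and degree-proportional sampling, it lies between $\tau$ and $O(\tau/\varepsilon^2)$ on every graph, and the factor $\varepsilon^{-2}$ cannot be improved. In these statements $\tau$ is measured at accuracies proportional to $\varepsilon$. In the second setting we also prove a bound that depends only on the spectrum of the graph and needs no spectral gap. On sparsely labeled tori it gives the exact order of the gap in every dimension.
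\end{abstract}

\noindent\textit{Keywords:} Graph convolutional network; stacking; over-smoothing; mixing time.

\noindent Mathematics Subject Classification 2020: 68T07, 68Q32, 60J10

\section{Introduction}\label{sec:intr}
Graph convolutional networks (GCNs) \cite{KW} are a standard tool for node classification, and they are often run on the outputs of other learners rather than on raw features \cite{CXL,HHS,IP}. In the SStaGCN model of Cai, Xiong and Lv \cite{CXL}, several base classifiers are trained on all labeled nodes. Their predictions are aggregated, and a GCN is trained on the result with the same labels. The model was proposed as a remedy for over-smoothing, the loss of distinctions between nodes under repeated averaging \cite{LHW,OS}.

This raises a question: when can the training error of a GCN be trusted if its input has already seen the labels? In \cite{CXL}, a generalization bound is derived from the fact that the stacked features have bounded norm. With $m$ labels and bounded degrees it has order $m^{-1/2}$. However, its proof treats the stacked features as fixed, and a norm bound alone is not enough. Take a cycle on $N\gg m^2$ nodes, let the labels $y_i\in\{\pm1\}$ be fair coins, and let the base classifier return $y_i$ at the labeled node $v_i$ and $0$ elsewhere. A two-layer GCN with bounded weights can compute $f=\hat A^2\tilde X$, where $\hat A$ is the normalized adjacency matrix and $\tilde X$ is the stacked feature. With high probability,
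$$
y_if(v_i)=\tfrac13\qquad\text{for all }i=1,\dots,m .
$$
Every training label is fitted with constant margin, while the test accuracy is $1/2$.

Once the input is arbitrary, only the graph can prevent such memorization. Generalization of a stacked GCN and the ability of preprocessing to resist over-smoothing are therefore two forms of one problem: what can a GCN of depth $L$ fit when its input is chosen freely? For linear propagation this is a question about a random walk. Nonlinear layers are harder to handle, because they create new high-frequency components at every step. Moreover, the usual measures of over-smoothing are averages over all nodes, and they do not see what happens at a few labeled nodes to which the input was tailored.

We answer the question in terms of the \emph{label mixing time} $\tau$, the time after which a random walk started from the labeled sample has forgotten that sample. Throughout, inputs are bounded, aggregation is by neighborhood means, the labeled nodes are independent, and the width is unrestricted. Our contributions are the following.
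\begin{itemize}
\item For bias-free ReLU networks with Frobenius norm bounds, the hypothesis of \cite{CXL}, we give upper and lower bounds that hold for label-dependent inputs on every graph. With norms at most one, the depth that forces a gap of order $\varepsilon$ is $\tau+O(\log(1/\varepsilon))$ (Theorem \ref{thm:frob} and Corollary \ref{cor:depth}).

\item For arbitrary $1$-Lipschitz layers and degree-proportional sampling, we show that smoothing alone yields generalization. On every graph the required depth is between $\tau$ and $O(\tau/\varepsilon^2)$. We also bound the gap in terms of the spectrum, with no spectral gap assumption (Theorem \ref{thm:lip} and Corollary \ref{cor:depth}).

\item We show that the factor $\varepsilon^{-2}$ is optimal, already for ReLU networks with biases and spectral norms at most one. On sparsely labeled tori we find the exact order of the gap for both kinds of network. From dimension two on, the two orders differ (Theorem \ref{thm:torus}).
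\end{itemize}
Section \ref{sec:rel} reviews related work. Section \ref{sec:main} defines the model and states the bounds. Section \ref{sec:ex} tests their sharpness on explicit graphs, and Section \ref{sec:con} concludes. The proofs are in the Appendix.

\section{Related Work}\label{sec:rel}

\noindent{\bf Graph convolutional networks}

Norm-based bounds for graph networks include \cite{GJJ,LUZ,Lv,EVG}, and risk bounds for semi-supervised regression are given in \cite{CDKS}. These results do not allow the input to be fitted to the training labels. Spectral norms alone do not give width-independent bounds even without a graph \cite{VSS}. Under Frobenius norms, Golowich et al.\ \cite{GRS} used the fact that a deep network has a layer of nearly rank one. Lemma \ref{lem:angle} is in the same spirit, but gives exponential collapse and is compatible with averaging over neighbors.

Oono and Suzuki \cite{OS} and Cai and Wang \cite{CW} proved over-smoothing in an $L^2$ sense, at a rate set by the spectral gap. The term $\lambda_*^{L-t}$ in Theorem \ref{thm:lip} rests on their argument. The closest work on depth and generalization is that of Park et al.\ \cite{Park}. They bound the transductive gap of a given network by Wasserstein distances between its representations, and bound these distances in terms of depth. We instead study the worst case over all inputs and weights, and give lower bounds.

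Our spectral bound resembles the heat-kernel proofs \cite{AST,BL} of the Ajtai--Koml\'os--Tusn\'ady matching theorem \cite{AKT}. There the cost of smoothing is controlled by the geometry of the space. A general graph offers no such geometry, and Lemmas \ref{lem:energy} and \ref{lem:transfer} take its place.

\medskip
\noindent{\bf Ensemble learning based graph neural networks}

Stacking was introduced by Wolpert \cite{Wol}, who trained the meta-model on held-out predictions. Tabular learners were combined with graph propagation in \cite{CXL,HHS,IP}. Label leakage through the graph was studied in \cite{WJZ,CMI}, where it is reduced by randomly masking labels or by bagged stacking. These works change the training procedure. We ask how much protection the graph gives when the procedure is arbitrary.

\section{The proposed analysis}\label{sec:main}

\subsection{Graph convolutional networks}
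Let $A$ be the adjacency matrix of an undirected graph on a set $\V$ of $N$ nodes. Let $\tilde A=A+I$, let $\tilde D$ be its degree matrix, and put $P=\tilde D^{-1}\tilde A$. The eigenvalues of $P$ are $1=\lambda_1\ge\dots\ge\lambda_N\ge-1$, and $\lambda_*=\max_{k\ge2}|\lambda_k|$. We write $|\cdot|$ for the Euclidean norm and $H(v)$ for row $v$ of a matrix $H$. A network of depth $L$ computes
\begin{equation}\label{eq:net}
H_0=\tilde X,\qquad H_s(v)=\phi_s\big((PH_{s-1})(v)\big)\quad(1\le s\le L),\qquad f=H_L ,
\end{equation}
where the $\phi_s$ are maps between Euclidean spaces of any dimensions. We normalize the output by requiring $\phi_L\circ\dots\circ\phi_1(0)=0$.

We consider three classes $\FF_L\subset\Fop_L\subset\FL_L$ of scalar outputs $f$. In each of them, $\tilde X$ ranges over \emph{all} matrices whose rows have norm at most $1$.
\begin{itemize}
\item $\FF_L$: $\phi_s(z)=\ReLU(zW_s)$ for $s<L$ and $\phi_L(z)=zW_L$, with $\|W_s\|_F\le1$.
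\item $\Fop_L$: the same with biases allowed, and with only $\|W_s\|_{\rm op}\le1$.
\item $\FL_L$: the $\phi_s$ are arbitrary $1$-Lipschitz maps.
\end{itemize}
Each class shrinks as $L$ grows, since $H_1-\phi_1(0)$ is an admissible input.

The matrix $\hat A=\tilde D^{-1/2}\tilde A\tilde D^{-1/2}$ of \cite{KW,CXL} equals $P$ on regular graphs. In general, a bias-free ReLU network with $\hat A$ and input $\tilde X$ equals $\tilde D^{1/2}$ times the network \eqref{eq:net} with input $\tilde D^{-1/2}\tilde X$. Our upper bounds then apply to its logits divided by $\tilde D_{vv}^{1/2}$, which predict the same classes.

\subsection{Stacking}
The training pairs $(v_i,y_i)\in\V\times\{1,\dots,K\}$, $i\le m$, are independent copies of a pair $(v,y)$, and $v$ has law $\mu$. We call $\mu$ \emph{stationary} if $\mu(v)\propto\tilde D_{vv}$. On a regular graph this is uniform sampling. For a loss $\ell$, write
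$$
\mathcal E(f)=\E\,\ell(y,f(v)),\qquad \mathcal E_m(f)=\frac1m\sum_{i=1}^m\ell(y_i,f(v_i)).
$$
The base classifiers and the aggregation rule produce $\tilde X$ from the training pairs in an arbitrary way, so a guarantee must be uniform in $\tilde X$. With independent uniform signs $\sigma_i$, let
$$
\Rad(\mathcal F)=\E\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\sigma_if(v_i).
$$
Standard arguments show that this is the worst-case gap.

\begin{proposition}\label{prop:gap}
Let $\mathcal F$ be one of the three classes. Consider networks of the same type with $K$ outputs, input rows of norm at most $R$, and norm or Lipschitz bounds $B_1,\dots,B_L$ in place of $1$. Suppose $\ell(y,\cdot)$ is $\alpha$-Lipschitz and $\ell(y,0)$ does not depend on $y$. With probability at least $1-\delta$, for all inputs and all such networks,
$$
\mathcal E(f)\le\mathcal E_m(f)+\alpha R\,B_1\cdots B_L\Big(2\sqrt2\,K\,\Rad(\mathcal F)+\sqrt{\frac{2\log(1/\delta)}{m}}\Big).
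$$
Conversely, for fair-coin labels and the hinge loss, $\E\sup_{f\in\mathcal F}[\mathcal E(f)-\mathcal E_m(f)]=\Rad(\mathcal F)$.
\end{proposition}

\subsection{The label mixing time}
Define
$$
r(t)=\E\Big\|\frac1m\sum_{i=1}^m\sigma_iP^t(v_i,\cdot)\Big\|_1,\qquad
\tau(\varepsilon)=\inf\{t\ge1:r(t)\le\varepsilon\}.
$$
Then $r(t)=\Rad(\{P^th:\|h\|_\infty\le1\})$, so $r$ is nonincreasing and at most $1$. Let $\hat\mu$ be the empirical law of the labeled nodes. Symmetrization gives
$$
\tfrac12\,\E\|\hat\mu P^t-\mu P^t\|_1\le r(t)\le2\,\E\|\hat\mu P^t-\mu P^t\|_1+m^{-1/2}.
$$
Thus $\tau$ is the time after which a walk from a labeled node looks like a walk from a fresh node. It can be far smaller than the mixing time of the graph. If $\mu$ is stationary and closed neighborhoods have at most $q$ nodes, then
\begin{equation}\label{eq:rbounds}
1-mq^t\max_v\mu(v)\ \le\ r(t)\ \le\ \sqrt{\tr(P^{2t})/m}.
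\end{equation}
The left side counts the support of $\hat\mu P^t$. The right side is the Cauchy--Schwarz inequality in $L^2(\mu)$.

\subsection{Generalization bounds}
We begin with Frobenius norm bounds.

\begin{theorem}\label{thm:frob}
For every graph, every law $\mu$, every $m\ge1$ and every $L\ge2$,
$$
\tfrac12\,r(L)\ \le\ \Rad(\FF_L)\ \le\ 4\sum_{j=1}^{L-1}2^{-j/4}\,r(L-j).
$$
\end{theorem}

\begin{remark}
For the two-layer model of \cite{CXL}, the worst-case gap lies between constant multiples of $r(2)$ and $r(1)$. The lower bound uses width one and an input with values in $\{0,1\}$, such as a vote. By \eqref{eq:rbounds}, on a regular graph with uniform sampling the gap stays of order one until the depth is about $\log(N/m)/\log q$.
\end{remark}

For $\FL_L$ the weights give no control of capacity, since one layer can fit any Lipschitz function. Our main result is that the graph provides this control.

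\begin{theorem}\label{thm:lip}
Let $\mu$ be stationary. For every graph, all $m,L\ge1$ and all integers $0\le t\le L$,
\begin{equation}\label{eq:mix}
\Rad(\FL_L)\le65\,r(t)+34\min\Big\{\sqrt{\frac{t}{L-t+1}},\ \lambda_*^{L-t}\Big\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:trace}
\Rad(\FL_L)\le20\Big(\frac1L\sum_{s=0}^{L-1}\min\Big\{1,\frac{\tr(P^{2s})}{m}\Big\}\Big)^{1/2}.
\end{equation}
\end{theorem}

\begin{remark}
If $\mu$ is at most $\Lambda$ times the stationary law, then $\Rad$ is at most $4\Lambda$ times its stationary value. Indeed, rejection sampling turns $\lceil\Lambda m\rceil$ stationary draws into at least $m$ draws from $\mu$ with probability at least $1/2$. Deleting terms does not increase a Rademacher sum in expectation, and $\Rad$ is nonincreasing in $m$. This covers uniform sampling, with $\Lambda$ the average of the $\tilde D_{vv}$.
\end{remark}

Let $L^{\rm F}(\varepsilon)$ and $L^{\rm Lip}(\varepsilon)$ be the least depths $L\ge2$ at which $\Rad(\FF_L)$ and $\Rad(\FL_L)$ are at most $\varepsilon$.

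\begin{corollary}\label{cor:depth}
Let $0<\varepsilon\le1/2$ and $\tau=\tau(\varepsilon/130)$. There is an absolute constant $C$ such that on every graph
\begin{align*}
\tau(2\varepsilon)&\le L^{\rm F}(\varepsilon)\le\tau+C\log(1/\varepsilon)&&\text{for every }\mu,\\
\tau(2\varepsilon)&\le L^{\rm Lip}(\varepsilon)\le\tau+C\min\Big\{\frac{\tau}{\varepsilon^2},\frac{\log(1/\varepsilon)}{1-\lambda_*}\Big\}&&\text{for stationary }\mu.
\end{align*}
\end{corollary}

\begin{remark}\label{rem:smooth}
The same method shows how far any preprocessing can delay over-smoothing. For stationary $\mu$, any labeling $y:\V\to\{\pm1\}$ and any $t\le L$,
$$
\|P^Ly\|_{L^1(\mu)}\le\sup_{f\in\FL_L}\E[y(v)f(v)]\le\|P^ty\|_{L^1(\mu)}+\sqrt{\frac{2t}{L-t+1}} .
$$
If $t$ steps of linear averaging erase the true labels, no input restores their margin at depth $L\gg t$.
\end{remark}

For a given labeled set, however it was chosen, the worst case can also be computed exactly. The formulation follows the performance estimation method for nonexpansive operators \cite{RTBG}.

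\begin{proposition}\label{prop:sdp}
For $b\in\R^N$, the square of $\sup_{f\in\FL_L}\sum_vb_vf(v)$ is the maximum of $b^\top G_Lb$ over positive semidefinite $N\times N$ matrices $G_0,\dots,G_L$ such that $(G_0)_{vv}\le1$ and
$$
a^\top G_sa\le a^\top PG_{s-1}P^\top a\qquad\text{for all }1\le s\le L\text{ and }a\in\{e_u,\ e_u-e_v:u,v\in\V\}.
$$
\end{proposition}

\section{Examples}\label{sec:ex}
\subsection{Setting}
All results in this section are proved, and no experiments are reported. The first family is the nearest-neighbor torus $\mathbb Z_n^d$ with uniform $\mu$. Let
$$
\kappa=m(\sqrt L/n)^d
$$
be the expected number of labels in a box of side $\sqrt L$. Put $\rho_1(\kappa)=\kappa^{-1/2}$, $\rho_2(\kappa)=\sqrt{\log(1+\kappa)/\kappa}$, and $\rho_d(\kappa)=\kappa^{-1/d}$ for $d\ge3$. The second family consists of layered graphs in which only one type of node is labeled.

\subsection{Results}
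\begin{theorem}\label{thm:torus}
For each $d\ge1$ there is $c_d>0$ such that the following hold on $\mathbb Z_n^d$.
\begin{itemize}
\item[(a)] If $m\le c_dn^d$, $L\le n^2$ and $\kappa\ge1$, then, with constants depending only on $d$,
$$
\Rad(\FF_L)\asymp\kappa^{-1/2},\qquad\Rad(\FL_L)\asymp\rho_d(\kappa),
$$
and the right side of \eqref{eq:trace} also has order $\rho_d(\kappa)$.
\item[(b)] If in addition $n\ge n_0(m,d)$, then $\Rad(\Fop_L)\asymp\rho_d(\kappa)$.
\item[(c)] There is an absolute $c>0$ such that, for all $0<\varepsilon<c$ and $\delta>0$, some $d,n,m$ and some finite $L\ge c\,\tau(\delta)/\varepsilon^2$ satisfy $\Rad(\Fop_L)>\varepsilon$.
\end{itemize}
\end{theorem}

\begin{table}[h]
\centering
\caption{Order of the worst-case gap on $\mathbb Z_n^d$, under the conditions of Theorem \ref{thm:torus}(a).}\label{tab}
\begin{tabular}{lccc}\toprule
Layers&$d=1$&$d=2$&$d\ge3$\\\midrule
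ReLU, Frobenius norm at most $1$&$\kappa^{-1/2}$&$\kappa^{-1/2}$&$\kappa^{-1/2}$\\
$1$-Lipschitz&$\kappa^{-1/2}$&$\sqrt{\log(1+\kappa)/\kappa}$&$\kappa^{-1/d}$\\\bottomrule
\end{tabular}
\end{table}

Table \ref{tab} summarizes part (a). For $d\ge3$, the gap decays like $L^{-d/4}$ under Frobenius norms and only like $L^{-1/2}$ for Lipschitz layers. A wide network can carry the position of a node in slowly decaying modes, and look up the memorized label in its last layers. Part (c) shows that the factor $\varepsilon^{-2}$ in Corollary \ref{cor:depth} is needed however accurately the walk has mixed. On expanders, by contrast, the corollary shows that nonlinearity adds only $O(\log(1/\varepsilon))$ layers.

\begin{proposition}\label{prop:code}
There is an absolute $c>0$ such that for all $m\ge1$ and $L\ge2$, some graph and some law $\mu$ satisfy
$$
r(2)\le2/\sqrt m,\qquad\Rad(\FF_L)\ge c\,2^{-L},\qquad\Rad(\FL_L)\ge c .
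$$
\end{proposition}

Here the input is the Hadamard encoding of the labels, and the GCN runs its two-query local decoder \cite{KT}. The example shows that the upper bound in Theorem \ref{thm:frob} cannot be replaced by a multiple of $r(L)$. It also shows that the term $\log(1/\varepsilon)$ in the first line of Corollary \ref{cor:depth} is needed for general $\mu$, and that \eqref{eq:mix} requires an assumption on $\mu$.

\section{Conclusion}\label{sec:con}
When the input of a GCN may depend on the training labels, its worst-case generalization is determined by how fast the labeled nodes mix. Under Frobenius norm bounds the network behaves like linear propagation, up to logarithmically many layers. Under Lipschitz bounds and stationary sampling it can resist smoothing longer by a factor $\varepsilon^{-2}$, and by no more.

The bounds scale with the product of the layer norms, and they do not cover attention or skip connections from the input. We have shown \eqref{eq:trace} to be sharp on tori, not on every graph. A geometric description of the value in Proposition \ref{prop:sdp}, up to constants and on every graph, remains open.

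\section*{Appendix}
We first recall two known results and then prove four lemmas. We write $\mu(g)=\sum_v\mu(v)g(v)$. We freely use Kirszbraun's theorem, by which a $1$-Lipschitz map between subsets of Euclidean spaces extends to the whole space.

\begin{lemma}[\cite{LT,Mau}]\label{lem:std}
Let $z_1,\dots,z_m$ be i.i.d.
\begin{itemize}
\item[(i)] For real functions $g$, $\ \E\sup_g\sum_i(g(z_i)-\E g)\le2\,\E\sup_g\sum_i\sigma_ig(z_i)$.
\item[(ii)] For real functions $g$, $\ \E\sup_g\sum_i\sigma_i|g(z_i)|\le\E\sup_g\sum_i\sigma_ig(z_i)$.
\item[(iii)] For $\R^K$-valued $g$, fixed points $z_i$ and $\alpha$-Lipschitz $\ell_i:\R^K\to\R$,
$\ \E\sup_g\sum_i\sigma_i\ell_i(g(z_i))\le\sqrt2\alpha\,\E\sup_g\sum_{i,k}\sigma_{ik}g_k(z_i)$, where the $\sigma_{ik}$ are independent signs.
\end{itemize}
\end{lemma}

\begin{lemma}[\cite{AKT,Dud}]\label{lem:akt}
Let $x_1,\dots,x_M$ be independent and uniform on $[0,1]^d$. Then
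$\E\sup_F[\frac1M\sum_iF(x_i)-\int F]\ge c\,\rho_d(M)$, where the supremum is over $1$-Lipschitz $F$ and $c>0$ depends only on $d$.
\end{lemma}

The next lemma is the key to Theorem \ref{thm:frob}. Put $\Psi(x,y)=\big|\,|y|x-|x|y\,\big|$.

\begin{lemma}\label{lem:angle}
\begin{itemize}
\item[(i)] $\Psi$ is convex in each argument.
\item[(ii)] $\Psi(\ReLU x,\ReLU y)\le\Psi(x,y)$.
\item[(iii)] If $\langle x,y\rangle\ge0$ and $\|W\|_F\le1$, then $\Psi(xW,yW)\le\Psi(x,y)/\sqrt2$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $|y|=1$, and write $x=ay+z$ with $z\perp y$. Then $\Psi(x,y)=F(a,|z|)$, where in polar coordinates $F=\varrho\,g(\theta)$ and $g(\theta)=2|\sin(\theta/2)|$. A function of this form is convex if $g+g''\ge0$ as a distribution. Here $g+g''=\frac34g$ on $(0,2\pi)$, and $g'$ jumps upward at $0$. So $F$ is convex. It is even in its second argument, hence nondecreasing in $|z|$, and (i) follows.

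(ii) We have
\begin{equation}\label{eq:psi}
\Psi(x,y)^2=2|x||y|\,(|x||y|-\langle x,y\rangle)=|x||y|\inf_{c>0}|cx-y/c|^2 .
\end{equation}
Now use that ReLU is positively homogeneous and $1$-Lipschitz.

(iii) By homogeneity we may take $x,y=e\cos\beta\pm e'\sin\beta$, with $e,e'$ orthonormal and $\sin^2\beta\le1/2$. Then $\Psi(x,y)^2=4\sin^2\beta$. Put $a=|eW|^2$ and $b=|e'W|^2$, so that $a+b\le1$. Taking $c=1$ in \eqref{eq:psi} gives
$$
\Psi(xW,yW)^2\le(a\cos^2\beta+b\sin^2\beta)\cdot4b\sin^2\beta .
$$
The factor $b(a\cos^2\beta+b\sin^2\beta)$ is affine in $\sin^2\beta$. It is therefore at most $\max\{ab,\,b(a+b)/2\}\le1/2$.
\end{proof}

In the next two lemmas $\mu$ is stationary and $\|\cdot\|$ is the norm of $L^2(\mu)$. Let $(\psi_k)$ be an orthonormal eigenbasis of $P$ with $\psi_1=1$. Fix $t$, and put $Q=P^t$ and $q_k=\lambda_k^t$. For a vector-valued $H=\sum_k\psi_k\widehat H_k$ define
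$$
\omega_H(v)=\sum_{u,u'}Q(v,u)Q(v,u')|H(u)-H(u')|,
$$
$$
\D_t(H)=\|H\|^2-\|QH\|^2=\sum_k(1-q_k^2)|\widehat H_k|^2=\frac12\sum_{u,u'}\mu(u)Q^2(u,u')|H(u)-H(u')|^2 .
$$
If $v\sim\mu$ and $u,u'$ are drawn independently from $Q(v,\cdot)$, then $(u,u')$ has law $\mu(u)Q^2(u,u')$ by reversibility. Hence
\begin{equation}\label{eq:omega}
\mu(\omega_H)\le\sqrt{2\D_t(H)} .
\end{equation}
In a network from $\FL_L$ we may subtract the constant $\phi_s\circ\dots\circ\phi_1(0)$ from $H_s$ without changing $f$. So we assume $\phi_s(0)=0$ for all $s$. Then $|H_s(v)|\le1$ for all $s$ and $v$.

\begin{lemma}\label{lem:energy}
Let $f\in\FL_L$ and $0\le t\le L$. Put $H=H_{L-t}$, $\Phi=\phi_L\circ\dots\circ\phi_{L-t+1}$ and $g=\Phi\circ H$. Then $|g|\le1$, $|f-Qg|\le\omega_H$ at every node, and
$$
\D_1(g)\le\frac1{L-t+1},\qquad\D_t(H)\le\min\Big\{\frac t{L-t+1},\ \lambda_*^{2(L-t)}\Big\}.
$$
\end{lemma}
\begin{proof}
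On a constant input $z$, the last $t$ layers return $\Phi(z)$. For two inputs $U,U'$ to a layer, $|\phi_s(PU)-\phi_s(PU')|\le P|U-U'|$ at every node. By induction,
\begin{equation}\label{eq:dom}
|f(v)-\Phi(z)|\le\sum_{u'}Q(v,u')|H(u')-z| .
\end{equation}
Take $z=H(u)$ and average over $u\sim Q(v,\cdot)$. This gives $|f-Qg|\le\omega_H$.

The two formulas for $\D_1$ show that neither $P$ nor a $1$-Lipschitz map increases it. So $\D_1(H_s)$ is nonincreasing in $s$. Also $\|H_{s+1}\|^2\le\|PH_s\|^2=\|H_s\|^2-\D_1(H_s)$, so these energies sum to at most $1$. Hence $\D_1(g)\le\D_1(H)\le1/(L-t+1)$. Since $1-x^t\le t(1-x)$ on $[0,1]$, we get $\D_t(H)\le t\D_1(H)$.

Finally, $\D_t(H)$ is at most the variance of $H$ under $\mu$. Applying $P$ multiplies the variance by at most $\lambda_*^2$, and $\phi_s$ does not increase it.
\end{proof}

Lemma \ref{lem:energy} controls $\omega_H$ at a typical node. We need to control it at the labeled nodes, for all $H$ at once. This is the main step in the proof of Theorem \ref{thm:lip}.

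\begin{lemma}\label{lem:transfer}
Let $\chi=\sqrt{\tr(Q^2)/m}$. There are random variables $\xi,\zeta\ge0$, depending only on $v_1,\dots,v_m$, with $\E\xi\le16\,r(t)$ and $\E\zeta\le4+6\chi$, such that in every dimension
\begin{itemize}
\item[(i)] $\hat\mu(\omega_H)\le24\,\mu(\omega_H)+4\xi$ for all $H$ with rows of norm at most $1$;
\item[(ii)] $\hat\mu(\omega_H)\le\sqrt{\pi/2}\;\zeta\sqrt{\D_t(H)}$ for all $H$.
\end{itemize}
\end{lemma}
\begin{proof}
For a scalar function $h$, put
$$
F_h(v,u)=Q^2h(u)-Qh(v),\qquad a_h=Q|h-Q^2h|,\qquad b_h(v)=\sum_uQ(v,u)|F_h(v,u)| .
$$
By the triangle inequality,
\begin{equation}\label{eq:ab}
\omega_h(v)\le2\sum_uQ(v,u)|h(u)-Qh(v)|\le2a_h(v)+2b_h(v).
\end{equation}
Draw $u_i\sim Q(v_i,\cdot)$ independently. By stationarity the $u_i$ are also i.i.d.\ with law $\mu$. For any set $\mathcal H$ of functions, Jensen's inequality and Lemma \ref{lem:std}(i),(ii) give
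\begin{equation}\label{eq:b}
\E\sup_{h\in\mathcal H}(\hat\mu-\mu)(b_h)\le2\,\E\sup_{h\in\mathcal H}\frac1m\sum_i\sigma_iF_h(v_i,u_i).
\end{equation}

(i) Take $\mathcal H=\{h:\|h\|_\infty\le1\}$. Both $Q^2h$ and $Qh$ lie in $Q\mathcal H$, so \eqref{eq:b} is at most $4r(t)$. Since $a_h\in2Q\mathcal H$, we also have $\E\sup_h(\hat\mu-\mu)(a_h)\le4r(t)$. By Jensen's inequality,
$$
\mu(a_h)=\mu(|h-Q^2h|)\le\mu(\omega_h),\qquad
\mu(b_h)\le\mu(a_h)+\E|h(u_1)-Qh(v_1)|\le2\mu(\omega_h).
$$
Put $\xi=2\sup_h(\hat\mu-\mu)(a_h+b_h)$. Then $\E\xi\le16r(t)$, and by \eqref{eq:ab},
\begin{equation}\label{eq:cut}
\hat\mu(\omega_h)\le6\,\mu(\omega_h)+\xi\qquad\text{for all }h\in\mathcal H.
\end{equation}
We pass to vectors by random hyperplane rounding \cite{GW}. Let $h(u)=\operatorname{sign}\langle(H(u),1),\gamma\rangle$ with $\gamma$ standard Gaussian. For $x=H(u)$ and $x'=H(u')$ we have $\E_\gamma|h(u)-h(u')|=2\theta/\pi$, where $\theta$ is the angle between $(x,1)$ and $(x',1)$. These two points have norm at most $\sqrt2$, and the line through them is at distance at least $1$ from the origin. Hence $|x-x'|/2\le\sin\theta\le\theta\le|x-x'|$. It follows that $\omega_H/4\le\E_\gamma\omega_h\le\omega_H$. Averaging \eqref{eq:cut} over $\gamma$ proves (i).

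(ii) Take $\mathcal H=\{h:\D_t(h)\le1\}$ and $\zeta=\sup_{h\in\mathcal H}\hat\mu(\omega_h)$. Let $p$ be the density of $\hat\mu Q$ with respect to $\mu$. Then $\E\|p\|^2=1+(\tr Q^2-1)/m$. For $h\in\mathcal H$,
$$
\hat\mu(a_h)\le\|p\|\,\|h-Q^2h\|\le\|p\| .
$$
So $\E\sup_h\hat\mu(a_h)\le1+\chi$.

Next, $F_h=\sum_k\widehat h_kF_{\psi_k}$ with $F_{\psi_k}(v,u)=q_k^2\psi_k(u)-q_k\psi_k(v)$. Since $\E\psi_k(u_1)\psi_l(v_1)=q_k\mathbf 1_{k=l}$, the $F_{\psi_k}$ are orthogonal, with second moments $q_k^2(1-q_k^2)$. In particular $\mu(b_h)\le1$, and the terms with $q_k^2=1$ vanish almost surely. By Cauchy--Schwarz,
$$
\E\sup_{h\in\mathcal H}\frac1m\sum_i\sigma_iF_h(v_i,u_i)\le\Big(\frac1m\sum_{k:\,q_k^2<1}\frac{q_k^2(1-q_k^2)}{1-q_k^2}\Big)^{1/2}\le\chi .
$$
So \eqref{eq:ab} and \eqref{eq:b} give $\E\zeta\le2(1+\chi)+2(1+2\chi)$. By homogeneity, $\hat\mu(\omega_h)\le\zeta\sqrt{\D_t(h)}$ for every scalar $h$. Apply this to $h=\langle H,\gamma\rangle$, and use $\E_\gamma\omega_h=\sqrt{2/\pi}\,\omega_H$ and $\E_\gamma\D_t(h)=\D_t(H)$.
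\end{proof}

The last lemma transfers lower bounds from $\FL_L$ to $\Fop_L$. ReLU networks with spectral norms at most $1$ cannot represent $|x|$ exactly \cite{ALG}, but with enough depth they approximate every $1$-Lipschitz function. The proof uses the familiar fact that many projections through small angles approximate a rotation.

\begin{lemma}\label{lem:dense}
On a compact subset of a Euclidean space, every real $1$-Lipschitz function $\phi$ is a uniform limit of ReLU networks with biases whose weight matrices have spectral norm at most $1$.
\end{lemma}
\begin{proof}
Call a map admissible if such a network computes it on any given bounded set. Admissible maps are $1$-Lipschitz and closed under composition. They include affine contractions. They also include projections onto half-spaces: rotate the normal to the first coordinate, and shift the other coordinates so that ReLU leaves them unchanged. It suffices to approximate $\phi$ on a finite net $x_1,\dots,x_p$, with $p\ge3$.

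Choose a unit vector $e$ and thresholds such that, after reordering,
$b_1<\langle e,x_1\rangle<b_2<\dots<b_p<\langle e,x_p\rangle$. Fix a small $\beta>0$. For small enough $\beta'>0$, the map
$$
x\mapsto\big((1-\beta)x,\ \beta'(\ReLU(\langle e,x\rangle-b_i))_{i\le p}\big)
$$
is admissible. The images $x'_j$ of the $x_j$ are affinely independent, because their last $p$ coordinates form a nonsingular triangular matrix. For small enough $\beta''>0$, the points $z_j=((1-2\beta)\phi(x_j),\beta''e_j)$ are affinely independent and satisfy $|z_i-z_j|\le|x'_i-x'_j|$. It remains to move the simplex $(x'_j)$ arbitrarily close to $(z_j)$ by admissible maps. We then read off the first coordinate and let $\beta\to0$.

The arrays of squared edge lengths of nondegenerate simplices form an open convex set, since they correspond linearly to positive definite Gram matrices. By following a fine staircase along a segment in this set, we pass from $(x'_j)$ to $(z_j)$ through finitely many nondegenerate simplices. Each step shortens one edge and keeps the others. Errors add under composition of $1$-Lipschitz maps, so it suffices to approximate one step, say for the edge $\{1,2\}$.

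Place the simplex in $\R^{p-1}$. The vertices $3,\dots,p$ span a flat of codimension two. In polar coordinates on the orthogonal plane, vertex $2$ has angle $0$, and vertex $1$ has radius $\varrho$ and angle $\theta\in(0,\pi)$. Up to an isometry, the step replaces $\theta$ by some $\theta'\in(0,\theta)$. Let $\Delta=(\theta-\theta')/J$ with $J\ge2$. For $i=1,\dots,J$, project onto the half-space that contains vertex $2$ and whose boundary contains the flat and the direction of angle $\theta-i\Delta$. These projections fix the vertices $2,\dots,p$. They move vertex $1$ to angle $\theta'$ and radius $\varrho\cos^J\Delta$, which tends to $\varrho$ as $J\to\infty$.
\end{proof}

We now prove the results of Sections \ref{sec:main} and \ref{sec:ex}.

\begin{proof}[Proof of Proposition \ref{prop:gap}]
Put $B=RB_1\cdots B_L$. After rescaling the layers, each coordinate of $f/B$ lies in $\mathcal F$, and $|f|\le B$. By Lemma \ref{lem:std}(i),(iii), $\E\sup_f[\mathcal E(f)-\mathcal E_m(f)]\le2\sqrt2\alpha BK\Rad(\mathcal F)$. Changing one training pair changes the supremum by at most $2\alpha B/m$, so McDiarmid's inequality gives the bound. For the converse, $|f|\le1$ makes the hinge loss equal to $1-yf$. Thus $\mathcal E(f)-\mathcal E_m(f)=\frac1m\sum_iy_if(v_i)$.
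\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:frob}]
With width one and unit weights, $P^Lh\in\FF_L$ for every $h:\V\to\{0,1\}$. The supremum over such $h$ is the mass of the positive part of $\frac1m\sum_i\sigma_iP^L(v_i,\cdot)$. By symmetry its mean is $r(L)/2$.

For the upper bound, let $\Psi_s=\max_{u,v}\Psi(H_s(u),H_s(v))$ for $1\le s<L$. The rows of $H_s$ are nonnegative and have norm at most $1$, so $\Psi_1\le\sqrt2$. Apply parts (i), (iii) and (ii) of Lemma \ref{lem:angle} to averaging, multiplication by $W_{s+1}$ and ReLU. This gives $\Psi_{s+1}\le\Psi_s/\sqrt2$, and hence $\Psi_s\le2^{1-s/2}$.

We may assume $H_s\ne0$. Let $\nu a$ be a longest row of $H_s$, with $|a|=1$, and put $h(v)=|H_s(v)|$. Then $|H_s(v)-h(v)a|$ is at most $\Psi_s/\nu$ and at most $\sqrt2\nu$. Taking the geometric mean,
$$
|H_s(v)-h(v)a|\le\eta_s:=2^{(3-s)/4}\qquad\text{for all }v .
$$
Put $\Phi_s=\phi_L\circ\dots\circ\phi_{s+1}$ and $g_s=\Phi_s\circ H_s$. Then $g_{s+1}=\Phi_s\circ(PH_s)$. The map $\Phi_s$ is $1$-Lipschitz and positively homogeneous, and $h\ge0$. So both $g_{s+1}$ and $Pg_s$ are within $\eta_s$ of $\Phi_s(a)Ph$ at every node. The functions $w_1=g_1$ and $w_j=g_j-Pg_{j-1}$ therefore satisfy $\|w_j\|_\infty\le4\cdot2^{-j/4}$. Since $\phi_L$ is linear,
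$$
f=Pg_{L-1}=\sum_{j=1}^{L-1}P^{L-j}w_j .
$$
The $j$-th term contributes at most $4\cdot2^{-j/4}r(L-j)$ to $\Rad(\FF_L)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lip}]
In the notation of Lemma \ref{lem:energy},
\begin{equation}\label{eq:split}
\Rad(\FL_L)\le\E\sup_g\frac1m\sum_i\sigma_iQg(v_i)+\E\sup_H\hat\mu(\omega_H),
\end{equation}
where $g$ and $H$ range over the functions that arise from networks. The first term is at most $r(t)$. By Lemma \ref{lem:transfer}(i) and \eqref{eq:omega}, the second is at most $64r(t)+24\sup_H\sqrt{2\D_t(H)}$. Lemma \ref{lem:energy} now gives \eqref{eq:mix}.

For \eqref{eq:trace}, put $\chi_s^2=\tr(P^{2s})/m$, which is nonincreasing in $s$. Let $S=\frac1L\sum_{s<L}\min\{1,\chi_s^2\}$ and $t=\inf\{s\ge0:\chi_s\le1\}$. If $t>L/2$, then $S\ge1/2$, and the bound holds because $\Rad(\FL_L)\le1$. Otherwise put $T=L-t\ge L/2$, and note that $t/L\le S$. By Lemmas \ref{lem:energy} and \ref{lem:transfer}(ii), the second term of \eqref{eq:split} is at most
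$$
10\sqrt{\pi/2}\,\sqrt{t/T}\le18\sqrt S .
$$
Each $g$ satisfies $\sum_k\widehat g_k^{\,2}\,(1+T(1-\lambda_k^2))\le2$. For $x\in[0,1]$ and $z=T(1-x)$, we have $1-x^T\ge1-e^{-z}\ge z/(1+z)$. Hence $1/(1+z)\le T^{-1}\sum_{s<T}x^s$. By Cauchy--Schwarz, the square of the first term of \eqref{eq:split} is at most
$$
\frac2m\sum_k\frac{\lambda_k^{2t}}{1+T(1-\lambda_k^2)}\le\frac2T\sum_{s=t}^{L-1}\chi_s^2\le4S .
$$
Adding the two terms proves \eqref{eq:trace}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:depth} and Remark \ref{rem:smooth}]
Both lower bounds in the corollary follow from $\Rad(\FF_L)\ge r(L)/2$. Since $4\sum_{j\ge1}2^{-j/4}\le22$, Theorem \ref{thm:frob} gives $\Rad(\FF_{\tau+j})\le22r(\tau)+22\cdot2^{-j/4}$. This proves the first upper bound. The second is \eqref{eq:mix} with $t=\tau$.

In the remark, $f=P^L\operatorname{sign}(P^Ly)$ gives the lower bound. For the upper bound, Lemma \ref{lem:energy} and reversibility give $\mu(yf)\le\mu(g\,Qy)+\mu(\omega_H)$. Now apply \eqref{eq:omega}.
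\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sdp}]
For a network with $\phi_s(0)=0$, the matrices $G_s=H_sH_s^\top$ are feasible. Conversely, factor a feasible point as $G_s=H_sH_s^\top$. The constraints say that the map sending $0$ to $0$ and $(PH_{s-1})(v)$ to $H_s(v)$ is well defined and $1$-Lipschitz. Extend it to a map $\phi_s$. Composing $\phi_L$ with the projection onto the direction of $b^\top H_L$ gives $f\in\FL_L$ with $\sum_vb_vf(v)=(b^\top G_Lb)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:torus}]
In (a) and (b), constants depend only on $d$. The eigenfunctions of $P$ are $e^{2\pi{\rm i}\langle k,x\rangle/n}$, with $-n/2<k_j\le n/2$. The eigenvalues satisfy
$$
\lambda_k=\frac{1+2\sum_j\cos(2\pi k_j/n)}{2d+1},\qquad \lambda_k\ge1-\frac{C|k|^2}{n^2},\qquad|\lambda_k|\le e^{-c|k|^2/n^2}.
$$
Hence $\sum_k|\lambda_k|^s\le Cn^d(s+1)^{-d/2}$ for $0\le s\le2n^2$. The hypotheses of (a) force $\sqrt L\ge c_d^{-1/d}$, so we may assume that $L$ is large. Put $w=\lceil n/\sqrt L\rceil$. Then $2w+1\le n$, and $\lambda_k^L\ge c$ whenever $\|k\|_\infty\le w$.

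\emph{Part (a), upper bounds.} For $s\le L$ we have $\tr(P^{2s})/m\le C\kappa^{-1}(L/(s+1))^{d/2}$. So the square of the right side of \eqref{eq:trace} is at most
$$
C\int_0^1\min\{1,\kappa^{-1}x^{-d/2}\}\,dx\le C\rho_d(\kappa)^2 .
$$
By \eqref{eq:rbounds} and $L/(L-j)\le j+1$, we have $r(L-j)\le C\kappa^{-1/2}(j+1)^{d/4}$. Theorem \ref{thm:frob} then gives $\Rad(\FF_L)\le C\kappa^{-1/2}$.

\emph{Part (a), lower bound for $\FF_L$.} Fix a node $u$ and let $Y=\sum_i\sigma_iNP^L(v_i,u)$, so that $r(L)=\E|Y|/m$. Then $\E Y^2=m\tr P^{2L}\ge cm^2/\kappa$, and each summand is at most $Cm/\kappa$ in absolute value. Since $\kappa\ge1$, this gives $\E Y^4\le C(\E Y^2)^2$. By H\"older's inequality, $\E|Y|\ge c(\E Y^2)^{1/2}$. So $r(L)\ge c\kappa^{-1/2}$, and Theorem \ref{thm:frob} applies.

\emph{Part (a), lower bound for $\FL_L$.} Consider the unit vectors
$$
Z(x)=(2w+1)^{-d/2}\big(e^{2\pi{\rm i}\langle k,x\rangle/n}\big)_{\|k\|_\infty\le w},
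$$
viewed as real vectors. Dividing coordinate $k$ by $\lambda_k^L$ shows that $c_0Z=P^L\tilde X$ for an admissible input $\tilde X$ and a constant $c_0>0$. The inner product $\langle Z(x),Z(x')\rangle$ is a product of normalized Dirichlet kernels. Each has modulus at most $1-c\min\{1,(wz/n)^2\}$, where $z$ is the cyclic distance in that coordinate. Therefore
$$
|Z(x)-Z(x')|\ge c\min\{1,|x-x'|/\sqrt L\}.
$$
Let $\mathcal B$ be the set of $L^{-1/2}$-Lipschitz functions from the continuous torus $(\R/n\mathbb Z)^d$ to $[-1,1]$. Take $\phi_1,\dots,\phi_{L-1}$ to be the identity and $\phi_L$ a Lipschitz extension. This shows that $\FL_L$ contains the restriction of $cF$ to $\V$ for every $F\in\mathcal B$.

Realize $v_i$ as the node nearest to a uniform point $x_i$ of the continuous torus. Replacing $v_i$ by $x_i$ changes the Rademacher average of $\mathcal B$ by at most
$$
\sqrt{d/L}=\sqrt d\,\kappa^{-1/d}(m/n^d)^{1/d}\le C\,c_d^{1/d}\rho_d(\kappa).
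$$
Cut the continuous torus into $w^d$ cubes of side $n/w\in[\sqrt L/2,\sqrt L]$, and take in each the concentric cube of half the side. On each small cube choose any $1$-Lipschitz function that vanishes at the center. Together these define a $\sqrt d$-Lipschitz function, which after division by $\sqrt{dL}$ extends to a member of $\mathcal B$.

By Lemmas \ref{lem:std}(i) and \ref{lem:akt}, a small cube containing $M\ge1$ points contributes at least $cM\rho_d(M)$ to the expected supremum of $\sum_i\sigma_iF(x_i)$. Here $M$ is binomial with mean of order $\kappa$. So $M\ge\max\{1,c\kappa\}$ with probability at least $c$, and the expected contribution is at least $c\kappa\rho_d(\kappa)$. There are $w^d\ge m/\kappa$ cubes. Dividing by $m$ and taking $c_d$ small gives $\Rad(\FL_L)\ge c\rho_d(\kappa)$.

\emph{Part (b).} Since $w\le\lceil m^{1/d}\rceil$, the dimension of $Z$ is bounded in terms of $m$ and $d$. The $1$-Lipschitz functions on the unit ball of that space that vanish at $0$ form a compact set. Fix $\eta>0$. By Lemma \ref{lem:dense}, there is $t_0=t_0(m,d,\eta)$ such that each of them is within $\eta$ of a ReLU network $\Phi$ with $t_0$ layers, spectral norms at most $1$, and $\Phi(0)=0$. Shorter networks are padded with identity layers.

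For large $n$ we have $L\ge n^2m^{-2/d}>t_0$. Let the first $L-t_0$ layers act as the identity, by adding $1$ to each coordinate and removing it in the next bias. Choose the input so that they deliver $c_0Z$, and let the remaining layers be those of $\Phi$. By \eqref{eq:dom},
$$
|f(v)-\Phi(c_0Z(v))|\le\sum_uP^{t_0}(v,u)|Z(u)-Z(v)|\le Ct_0w/n .
$$
Take $\eta$ small compared with $\rho_d(m)\le\rho_d(\kappa)$, and then $n$ large. The lower bound of (a) then holds for $\Fop_L$. The upper bound follows from $\Fop_L\subset\FL_L$.

\emph{Part (c).} Now all constants are absolute. Fix $d$ and an integer $M\ge8$, put $m=M^d$ and $L=dn^2$, and let $n\to\infty$. For $t=\lceil L/M^2\rceil$, dominated convergence gives
$$
\tr P^{2t}\to\Big(\sum_{j\in\mathbb Z}\exp\Big(-\frac{8\pi^2d}{2d+1}\cdot\frac{j^2}{M^2}\Big)\Big)^d\le\Big(1+\frac M{\sqrt8}\Big)^d\le\Big(\frac M2\Big)^d .
$$
Choose $d$ with $2^{-d/2}<\delta$. By \eqref{eq:rbounds}, $\tau(\delta)\le\lceil L/M^2\rceil$ for large $n$.

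Let $Z(x)=d^{-1/2}(e^{2\pi{\rm i}x_j/n})_{j\le d}$. Its eigenvalue is at least $1-2\pi^2/L$, so $c_0Z=P^L\tilde X$ for an admissible $\tilde X$ and an absolute $c_0$. Also $|Z(x)-Z(x')|\ge4|x-x'|/(n\sqrt d)$. A ball of radius $b\sqrt d$ in $\R^d$ has volume at most $(5b)^d$. Take $b=1/(10M)$. A given labeled node then has another one within distance $bn\sqrt d$ with probability at most $2^{-d}+o(1)$. Call it isolated otherwise.

Assign the value $c_0b\sigma_i$ to $c_0Z(v_i)$ if $v_i$ is isolated. Assign $0$ to the images of the other labeled nodes and to the origin. This assignment is $1$-Lipschitz, so $\Rad(\FL_L)\ge c/M$. The approximation in part (b) gives $\Rad(\Fop_L)\ge c/(2M)$ for large $n$. Taking $M=\lfloor c/(4\varepsilon)\rfloor$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:code}]
Take $k>m^2$ large and then $M$ much larger. Let $\mu$ be uniform on nodes $a_1,\dots,a_k$. For $z\in\mathbb F_2^k$ and $1\le j\le L$, create a set $T_{z,j}$ of $M^j$ nodes, and join all of $T_{z,j}$ to all of $T_{z,j+1}$ for $j<L$. For each $i$ and $z$, create a node $u_{i,z}$ joined to $a_i$ and to all of $T_{z,1}\cup T_{z+e_i,1}$.

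Up to an error that vanishes as $M\to\infty$ and then $k\to\infty$, the walk from $a_i$ behaves as follows. It moves to a uniform $u_{i,z}$, then into $T_{z,1}\cup T_{z+e_i,1}$, and then one level outward at each step up to time $L$. After two steps it is uniform on $\bigcup_zT_{z,1}$, whatever $i$ is. Hence $r(2)\le m^{-1/2}+o(1)$.

For $b\in\mathbb F_2^k\setminus\{0\}$, let the input be $(-1)^{\langle b,z\rangle}$ on each $T_{z,j}$ and $0$ elsewhere. Take $\phi_{L-1}=\ReLU$, and let all other maps be the identity. Then
$$
f(a_i)=2^{-k}\sum_z\ReLU\Big((-1)^{\langle b,z\rangle}\,\frac{1+(-1)^{b_i}}2\Big)+o(1)=\tfrac12\mathbf 1_{b_i=0}+o(1).
$$
The labeled nodes are distinct with probability at least $1/2$. In that case set $b_i=0$ exactly when $a_i$ is sampled with sign $+1$, and otherwise use $f=0$. This gives $\Rad(\FL_L)\ge1/8-o(1)$.

Finally, $2^{2-L}f\in\FF_L$. This is clear for $L=2$. For $L\ge3$, carry the positive and negative parts in two channels, using
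$$
W_1=W_{L-1}^\top=\tfrac1{\sqrt2}\begin{pmatrix}1&-1\end{pmatrix},\qquad
W_s=\tfrac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\quad(1<s<L-1),\qquad W_L=1 .
$$
Each of these matrices has Frobenius norm $1$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AKT} M. Ajtai, J. Koml\'os and G. Tusn\'ady. On optimal matchings. \emph{Combinatorica}, 4:259--264, 1984.
\bibitem{AST} L. Ambrosio, F. Stra and D. Trevisan. A PDE approach to a 2-dimensional matching problem. \emph{Probab. Theory Related Fields}, 173:433--477, 2019.
\bibitem{ALG} C. Anil, J. Lucas and R. Grosse. Sorting out Lipschitz function approximation. In \emph{ICML}, 2019.
\bibitem{BL} S. Bobkov and M. Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. \emph{Ann. Appl. Probab.}, 31, 2021.
\bibitem{CW} C. Cai and Y. Wang. A note on over-smoothing for graph neural networks. arXiv:2006.13318, 2020.
\bibitem{CXL} J. Cai, Z. Xiong and S. Lv. SStaGCN: Simplified stacking based graph convolutional networks. arXiv:2111.08228, 2021.
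\bibitem{CDKS} J. Chen, C. Donnat, O. Klopp and J. Schmidt-Hieber. Semi-supervised learning on graphs using graph neural networks. arXiv:2602.17115, 2026.
\bibitem{CMI} J. Chen, J. Mueller, V. N. Ioannidis, T. Goldstein and D. Wipf. A robust stacking framework for training deep graph models with multifaceted node features. arXiv:2206.08473, 2022.
\bibitem{Dud} R. M. Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.}, 40:40--50, 1969.
\bibitem{EVG} P. Esser, L. Chennuru Vankadara and D. Ghoshdastidar. Learning theory can (sometimes) explain generalisation in graph neural networks. In \emph{NeurIPS}, 2021.
\bibitem{GJJ} V. Garg, S. Jegelka and T. Jaakkola. Generalization and representational limits of graph neural networks. In \emph{ICML}, 2020.
\bibitem{GW} M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{J. ACM}, 42:1115--1145, 1995.
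\bibitem{GRS} N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. In \emph{COLT}, 2018.
\bibitem{HHS} Q. Huang, H. He, A. Singh, S.-N. Lim and A. R. Benson. Combining label propagation and simple models out-performs graph neural networks. In \emph{ICLR}, 2021.
\bibitem{IP} S. Ivanov and L. Prokhorenkova. Boost then convolve: Gradient boosting meets graph neural networks. In \emph{ICLR}, 2021.
\bibitem{KT} J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In \emph{STOC}, 2000.
\bibitem{KW} T. N. Kipf and M. Welling. Semi-supervised classification with graph convolutional networks. In \emph{ICLR}, 2017.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LHW} Q. Li, Z. Han and X.-M. Wu. Deeper insights into graph convolutional networks for semi-supervised learning. In \emph{AAAI}, 2018.
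\bibitem{LUZ} R. Liao, R. Urtasun and R. Zemel. A PAC-Bayesian approach to generalization bounds for graph neural networks. In \emph{ICLR}, 2021.
\bibitem{Lv} S. Lv. Generalization bounds for graph convolutional neural networks via Rademacher complexity. arXiv:2102.10234, 2021.
\bibitem{Mau} A. Maurer. A vector-contraction inequality for Rademacher complexities. In \emph{ALT}, 2016.
\bibitem{OS} K. Oono and T. Suzuki. Graph neural networks exponentially lose expressive power for node classification. In \emph{ICLR}, 2020.
\bibitem{Park} M. Park, S. Lee, K. Kim, J. Heo, S. Cho, S. Li, S. Park and D. Kim. Transductive generalization for GNNs via optimal transport. arXiv:2603.09257, 2026.
\bibitem{RTBG} E. K. Ryu, A. B. Taylor, C. Bergeling and P. Giselsson. Operator splitting performance estimation: Tight contraction factors and optimal parameter selection. \emph{SIAM J. Optim.}, 30, 2020.
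\bibitem{VSS} G. Vardi, O. Shamir and N. Srebro. The sample complexity of one-hidden-layer neural networks. In \emph{NeurIPS}, 2022.
\bibitem{WJZ} Y. Wang, J. Jin, W. Zhang et al. Why propagate alone? Parallel use of labels and features on graphs. In \emph{ICLR}, 2022.
\bibitem{Wol} D. H. Wolpert. Stacked generalization. \emph{Neural Networks}, 5:241--259, 1992.
\end{thebibliography}

\end{document}
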